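\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ld}

\title{Self-tuning dose titration by process regression\\ with smooth kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian and heavy-tailed process regression models are used to choose the dose whose predicted response equals a clinical target. We study what happens when this is done repeatedly for one patient, with no exploration and a simple convention at the boundary of the dose range. We assume a continuous, time-invariant curve with a unique and regular target dose, errors with bounded moments of some order above two, and a fixed, smooth and sufficiently rich kernel such as the squared exponential. We prove that the doses converge and are asymptotically normal, and that the cumulative squared deviation of the mean response from the target is almost surely asymptotic to $\sigma^2\log n$, where $\sigma^2$ is the error variance. For normal errors this is optimal even if the curve is known to be a line with known slope. The working mean, kernel and error variance may all be misspecified. The result extends to delayed responses, and to several drugs with as many responses, without monotonicity. For one drug, we also show that Student $t$-process intervals have the correct limiting coverage at the recommended dose, and that transforming the responses gives efficiency under Student errors, including Cauchy errors.
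\end{abstract}

\section{Introduction}

A patient-specific dose-response curve is estimated so that a dose can be chosen. \citet{Shi12} estimated such curves by Gaussian process (GP) functional regression. \citet{Cao17} extended the method to heavy-tailed process functional regression (HPFR). In their renal anaemia example, the recommended dose is the one at which the predicted haemoglobin level, two months ahead, equals the target. In practice this recommendation would be repeated at every visit, so that the model generates its own data. Their information consistency theorem concerns independently sampled covariates and a curve in the reproducing kernel Hilbert space (RKHS) of the kernel. It does not say whether a patient who follows the recommendations ever reaches the target.

There is reason for doubt. \citet{AT76} conjectured that repeatedly solving a fitted straight line for the target is consistent and asymptotically normal. \citet{LR82} disproved this, and recovered the conclusion by truncating the estimated slope. Adaptive stochastic approximation, also with a safeguarded slope, attains the cumulative cost $\sigma^2\log n$ for nonlinear curves \citep{LR79,LR81}. In several dimensions, \citet{Ruppert85} and \citet{Wei87} estimate the Jacobian from deliberately perturbed inputs. Averaging \citep{PJ92} requires a stability condition, and it is the averaged estimate, rather than the dose given, that is efficient. GPs have been used for root finding by \citet{JTW07}, and for safe dosing by \citet{DCT22}. The regret bounds of the latter assume a curve in the RKHS and grow with the maximal information gain of the kernel.

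In this paper we prove that process regression tunes itself. For a fixed curve with a unique and regular target dose, and a smooth and rich kernel, solving the fitted curve for the target attains both the limiting variance and the cost of Lai and Robbins. The fit is used as it stands, with no step sizes, slope truncation or exploratory doses. The curve need not lie in the RKHS, and away from the target dose it need only be continuous. In several dimensions its Jacobian may have eigenvalues with real parts of either sign. To our knowledge, this is the first efficiency theorem for a nonparametric rule of this kind.

The proof starts from the recursive least squares identity used by \citet{LW82}, in the kernel form of \citet{ZK13}. The difficulty is that the information on the level of the curve grows like $n$, that on its slope grows only like $\log n$, and that on everything else stays bounded. The Lai--Wei consistency condition fails for such designs. We show that the level, the slope and the remainder can be controlled one after another.

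Section 2 defines the predictor and the dosing rule. Section 3 shows by an example that the boundary convention matters. Section 4 states the results on estimation, prediction and robustness, and Section 5 discusses their limits. The proofs are collected in the Appendix.

\section{Model}

\subsection{The HPFR predictor}

Let $\X\subset\mathbb{R}^q$ be a compact convex set of doses with nonempty interior. The patient has $q$ responses, which we centre so that the target is zero. At step $n$ we observe
\[
y_n=f(x_n)+\eps_n\in\mathbb{R}^q ,
\]
where $f$ is the patient's unknown conditional mean curve. The working model has a marginal mean $\mu$, a covariance kernel $C$ for the random effects, and an error variance $\phi>0$. These may have been estimated from earlier patients, and are held fixed. In the HPFR model, $C$ and $\phi$ are multiplied by a common random scale. Whatever the law of that scale, the predictor of \citet{Cao17} is
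\begin{equation}\label{pred}
m_n(x)=\mu(x)+\sum_{i,j\le n}C(x,x_i)\,[(C_n+\phi I)^{-1}]_{ij}\,\{y_j-\mu(x_j)\},
\end{equation}
where $C_n=(C(x_i,x_j))_{i,j\le n}$. For $q>1$ we use the same kernel for every response. We write $\HH$ for the RKHS of $C$, $\|\cdot\|$ for its norm, and $k_x=C(\cdot,x)$. We never assume that the working model is true.

\subsection{The dosing rule}

Fix a lag $L\ge1$; in the renal anaemia example $L=2$. Let $\F_n$ be the information available once $y_n$ is observed. The first $L$ doses are arbitrary and fixed. For $n\ge1$, the dose $x_{n+L}$ is any $\F_n$-measurable solution of
\begin{equation}\label{rule}
x=\Pi\{x-m_n(x)\},
\end{equation}
where $\Pi$ is the Euclidean projection onto $\X$. For continuous $m_n$ a solution exists by Brouwer's theorem. An interior point solves \eqref{rule} exactly when $m_n(x)=0$.

For $\X=[a,b]$, the rule permits any dose predicted to meet the target. It also permits the lowest dose if $m_n(a)>0$, and the highest if $m_n(b)<0$. One instance is to give the smallest dose predicted to reach the target, and the highest dose if there is none. We measure the cost of treatment by
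\[
R_n=\sum_{i\le n}|f(x_i)|^2 .
\]

\section{An illustrative example: a target that seems out of reach}

For the first patient in Figure 3 of \citet{Cao17}, the GP curve misses the target at every dose. It is tempting in that case to give the dose whose prediction is closest to the target. The trap found by \citet{LR82} for straight lines then reappears, even if the working mean is the true curve.

\begin{proposition}\label{trap}
Let $\X=[a,b]$, $L=1$, $C(x,x')=v_0\exp\{-w(x-x')^2/2\}$ and $f(a)<0<f(b)$. Let $\mu$ be continuously differentiable and the errors independent $\mathrm{N}(0,\sigma^2)$. Suppose that $x_1\ne(a+b)/2$, and that $x_{n+1}$ minimizes $|m_n|$ for every $n\ge1$. Then, with positive probability, all doses after the first equal the same endpoint of $\X$, and $R_n$ grows linearly.
\end{proposition}

The closest-dose rule satisfies \eqref{rule} whenever the fitted curve meets the target, so the difference lies only at the remaining steps. There \eqref{rule} uses the knowledge that the lowest dose is too low and the highest too high. The next section shows that this is enough.

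\section{Inference methods}

\subsection{Estimation of the target dose}

We use the following conditions, in which $0<\eta\le1$.
\begin{description}
\item[(C1)] The curve $f$ is continuous. The equation $x=\Pi\{x-f(x)\}$ has exactly one solution $x^*$, which is interior. For a nonsingular matrix $J$,
\[
f(x)=J(x-x^*)+O(|x-x^*|^{1+\eta}).
\]
\item[(C2)] (a) $\E(\eps_n|\F_{n-1})=0$, and $\E(|\eps_n|^p|\F_{n-1})$ is bounded by a constant for some $p>2$. (b) $\E(\eps_n\eps_n^\top|\F_{n-1})=\Sigma(x_n)$, where $\Sigma(\cdot)$ is continuous at $x^*$ and $\Sigma=\Sigma(x^*)$ is positive definite.
\item[(C3)] The maps $\mu$ and $x\mapsto k_x\in\HH$ have $\eta$-H\"older first derivatives. In addition, either (a) every polynomial is a limit in $C^1(\X)$ of elements of $\HH$, or (b) $f-\mu\in\HH^q$ and $C(x^*,x^*)>0$.
\end{description}

For one drug, (C1) says that $f$ crosses the target once, upwards, with positive slope and a H\"older remainder. Condition (C2) allows binary responses.

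The squared exponential kernel and the Mat\'ern kernels of smoothness greater than one satisfy the requirements of (C3) in version (a). Indeed, a continuous functional on $C^1(\X)$ that annihilates $\HH$ defines a compactly supported distribution. Its Fourier transform is entire and vanishes wherever the spectral density is positive, so it is zero. Adding linear random effects with smooth covariates only enlarges $\HH$.

\begin{theorem}\label{main}
Assume (C1)--(C3), and put $\bar\eps_n=n^{-1}\sum_{i\le n}\eps_i$. For every choice of solutions of \eqref{rule}:
\begin{enumerate}
\item[(i)] almost surely, $x_n-x^*=O\{(n^{-1}\log\log n)^{1/2}\}$ and $\nabla m_n(x^*)\to J$;
\item[(ii)] $x_{n+L}-x^*=-J^{-1}\bar\eps_n+o_P(n^{-1/2})$, and hence
\[
\sqrt n\,(x_n-x^*)\to\mathrm{N}(0,J^{-1}\Sigma J^{-\top})\quad\text{in distribution};
\]
\item[(iii)] $R_n/\log n\to\tr\Sigma$ almost surely.
\end{enumerate}
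\end{theorem}

The limits do not involve $\mu$, $C$, $\phi$ or $L$. No stability of $J$ is needed. For example, let $\X$ be the unit disc and let $f(x)$ be $x$ rotated through the angle $\pi(1-|x|^2)$. Then (C1) holds with $J=-I$, although the target repels the Robbins--Monro flow $\dot x=-f(x)$. With $\mu$ and $f$ affine and $C(x,x')=1+x^\top x'$, case (b) of (C3) gives the conclusion conjectured by \citet{AT76}, for ridge estimates and the convention \eqref{rule}.

To see that the limits are optimal, suppose that $f(x)=J(x-x^*)$ with $J$ known and the errors are independent $\mathrm{N}(0,\Sigma)$. Then $x_i-J^{-1}y_i$ is a normal sample with mean $x^*$, and its average is $x^*-J^{-1}\bar\eps_n$. By (ii), the dose agrees with this efficient estimate to first order. For the cost, an argument of \citet{Rissanen86} gives the following.

\begin{proposition}\label{lower}
In this linear normal model, fix any dosing rule, which may use $J$ and $\Sigma$ but not $x^*$. For Lebesgue-almost every $x^*$, we have $\liminf R_n/\log n\ge\tr\Sigma$ almost surely.
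\end{proposition}

\subsection{Prediction}

Let $q=1$ and write $\Sigma=\sigma^2$. Let $v_n(x)$ be the GP posterior variance of $f(x)$, and let $M_n$ be the squared Mahalanobis distance of $(y_i-\mu(x_i))_{i\le n}$ with respect to $C_n+\phi I$. Under the Student $t$-process with $\nu$ degrees of freedom, the prediction interval for the conditional mean $f(x)$ is
\begin{equation}\label{PI}
m_n(x)\pm t_{\nu+n,\,1-\alpha/2}\Big\{\frac{\nu+M_n}{\nu+n}\,v_n(x)\Big\}^{1/2}.
\end{equation}

\begin{theorem}\label{interval}
Let $q=1$, assume (C1)--(C3), and let the doses follow \eqref{rule}. For every fixed $\nu>0$, the probability that \eqref{PI} contains $f(x)$ tends to $1-\alpha$, both at $x=x_{n+L}$ and at $x=x^*$. For the GP interval $m_n(x)\pm z_{1-\alpha/2}v_n(x)^{1/2}$, the limit is $2\Phi(z_{1-\alpha/2}\sqrt\phi/\sigma)-1$.
\end{theorem}

Thus the doses at which \eqref{PI} contains the target form an asymptotic confidence set for $x^*$. The GP interval undercovers when the patient is noisier than the working model allows. \citet{Cao17} saw a similar effect in their simulation Scheme VI, with a fixed design.

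\subsection{Robustness to outlying responses}

The predictor \eqref{pred} is linear in the data, so a single outlier can move it arbitrarily far. Transforming the observations is a classical remedy in stochastic approximation \citep{Anbar73}. It replaces the patient's curve by another unknown curve, which does no harm here because Theorem~\ref{main} permits misspecification.

\begin{theorem}\label{robust}
Let $q=1$ and assume (C1) and version (a) of (C3). Let $\eps_n$ be independent of $\F_{n-1}$, with a common law that is a scale mixture of nondegenerate centred normal laws. No moments are required. Let $\psi$ be odd, positive on $(0,\infty)$, and bounded with two bounded continuous derivatives. Use $\psi(y_j)$ in place of $y_j$ in \eqref{pred}, and let the doses follow \eqref{rule}. Then, with $V=\E\psi(\eps_1)^2/\{\E\psi'(\eps_1)\}^2$,
\[
\sqrt n\,(x_n-x^*)\to\mathrm{N}(0,V/J^2)\ \text{ in distribution},\qquad R_n/\log n\to V\ \text{ almost surely}.
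\]
\end{theorem}

For Student errors with scale $s$ and $\nu>0$ degrees of freedom, the choice $\psi(t)=t/(\nu s^2+t^2)$ gives $V=s^2(\nu+3)/(\nu+1)$. This is the inverse Fisher information.

\subsection{Covariates and the information term}

Now let $f$, $\mu$ and $C$ also depend on a covariate $w$ in a compact set. Suppose that $w_{n+L}$ is $\F_n$-measurable, and apply \eqref{rule} to $m_n(w_{n+L},\cdot)$. Information consistency bounds involve $\log|I+\phi^{-1}C_n|$ \citep{Seeger08,Cao17}. For curves in the RKHS, the cost is controlled by the value of this term along the ideal doses alone.

\begin{theorem}\label{covariate}
Assume (C2)(a) and $f-\mu\in\HH^q$. Let $\mu$, $k_{(w,x)}$ and the $x$-derivative of $k_{(w,x)}$ be jointly continuous. Suppose that there are doses $x^*(w)\in\X$ and a constant $c>0$ such that, for all $(w,x)$,
\[
|x-\Pi\{x-f(w,x)\}|\ge c\max\{|x-x^*(w)|,\ |f(w,x)|\}.
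\]
Let $C_n^*$ be the kernel matrix of the points $(w_i,x^*(w_i))$, $i\le n$. Then, almost surely,
\[
\sum_{i\le n}|f(w_i,x_i)|^2=O\big(1+\log|I+\phi^{-1}C_n^*|\big).
\]
\end{theorem}

For one drug, the displayed condition holds if the target is always attainable and the slope in the dose lies between two positive constants.

\section{Concluding remarks and discussion}

Under (C1)--(C3), the flexibility of a process model costs nothing to first order when the model is used for titration. The errors in the fitted level move the doses just enough to reveal the slope, and spurious solutions are chosen only finitely often. A common random scale calibrates the intervals, while protection of the doses against outliers comes from a bounded transformation.

The results are asymptotic and hold for each fixed curve. They are not uniform over curves. Since information on the slope grows like $\log n$, a good population model should still matter over a short course of treatment; we have not studied this numerically. The exact constants assume a curve that does not change with time. We do not treat re-estimation of the kernel during treatment, rough kernels, finite dose grids, several target doses, or safety constraints other than $x_n\in\X$.

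\appendix
\section{Technical details}

\subsection{Preliminaries}

Sums run over $i\le n$ unless indicated. Order symbols without the subscript $P$ hold almost surely, with constants that may be random. A quantity is $o(a_n)+O(1)$ if, for every $\delta>0$, its size is at most $\delta a_n$ plus a finite constant. Put $\lambda_n=(n^{-1}\log\log n)^{1/2}$. Under (C2)(a), for predictable vectors $v_i$ and predictable $t_i\in[0,1]$,
\begin{gather}
\textstyle\sum v_i^\top\eps_i=o(\sum|v_i|^2)+O(1),\tag{M1}\\
\textstyle\sum t_i\{\eps_i\eps_i^\top-\E(\eps_i\eps_i^\top|\F_{i-1})\}=o(\sum t_i)+O(1),\tag{M2}\\
\bar\eps_n=O(\lambda_n).\tag{M3}
\end{gather}
The first two follow from Chow's local convergence theorem and Kronecker's lemma \citep[Chapter 2]{HH80}. The third is the upper half of the martingale law of the iterated logarithm \citep{Stout74}, applied after truncating $\eps_n$ at $n^c$ with $1/p<c<1/2$.

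For $g$ in $\HH$ or $\HH^q$, define
\[
\|g\|_n^2=\phi\|g\|^2+\sum|g(x_i)|^2 ,
\]
with inner product $\langle\cdot,\cdot\rangle_n$. Let $G$ be a closed subspace of $\HH$, with orthogonal projection $P_G$. The \emph{$G$-fit} to a sequence $z_i$, with centre $g_0\in G^q$, is the minimizer $\hat g_n$ over $G^q$ of
\begin{equation}\label{crit}
\phi\|g-g_0\|^2+\sum|z_i-g(x_i)|^2 .
\end{equation}
We set $\hat g_n=g_0$ for $n\le0$, and fit scalar sequences in the same way. The normal equations are
\begin{equation}\label{normal}
\langle\hat g_n,g\rangle_n=\phi\langle g_0,g\rangle+\sum z_i^\top g(x_i),\qquad g\in G^q .
\end{equation}
Put $\ell_i=\sup\{g(x_i)^2:g\in G,\ \|g\|_i\le1\}$ and $\Gamma_n(G)=\sum\ell_i$.

\begin{lemma}\label{ridge}
There is a constant $K$, depending only on $\phi$, $\sup C$, $L$ and the moment bound in (C2)(a), with the following properties. If $g_0=0$, then
\begin{equation}\label{bounded}
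\|\hat g_n\|_n^2+\sum|\hat g_{i-L}(x_i)|^2\le K\sum|z_i|^2 .
\end{equation}
Now let $g_0$ be arbitrary and $z_i=u_i+\eps_i$, with $u_i$ predictable. Put $U_n=\sum|u_i|^2$ and $E_n=\sum(1-\ell_i)|u_i-\hat g_{i-1}(x_i)|^2$. Then
\begin{gather}
E_n+\|\hat g_n\|_n^2=U_n+\sum\ell_i\,\E(|\eps_i|^2|\F_{i-1})+o\{E_n+U_n+\Gamma_n(G)\}+O(1),\label{balance}\\
E_n+\|\hat g_n\|_n^2+\sum|u_i-\hat g_{i-L}(x_i)|^2\le K\{U_n+\Gamma_n(G)\}+O(1).\label{regret}
\end{gather}
\end{lemma}

\begin{proof}
Write $k_i=P_Gk_{x_i}$, $V_n=\phi I+\sum k_i\otimes k_i$ and $s_i=\langle k_i,V_{i-1}^{-1}k_i\rangle\le\sup C/\phi$. Then $\ell_i=\langle k_i,V_i^{-1}k_i\rangle=s_i/(1+s_i)$ is bounded away from one. Put $r_i=z_i-\hat g_{i-1}(x_i)$.

The criterion \eqref{crit} equals its minimum plus $\|g-\hat g_n\|_n^2$. Adding the $i$th observation therefore raises the minimum by $(1-\ell_i)|r_i|^2$ and changes the fit by $r_iV_i^{-1}k_i$. Evaluating \eqref{crit} at $g=0$ gives
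\begin{equation}\label{identity}
\sum(1-\ell_i)|r_i|^2+\|\hat g_n\|_n^2=\phi\|g_0\|^2+\sum|z_i|^2 .
\end{equation}
Also $\phi\|\hat g_i-\hat g_{i-1}\|^2\le\|\hat g_i-\hat g_{i-1}\|_i^2=\ell_i|r_i|^2$. Hence
\begin{equation}\label{lag}
\sum|\hat g_{i-1}(x_i)-\hat g_{i-L}(x_i)|^2\le L^2\phi^{-1}(\sup C)\sum\ell_i|r_i|^2 .
\end{equation}
These two displays give \eqref{bounded}. Expanding the squares in \eqref{identity} and using (M1) and (M2) gives \eqref{balance}. Finally, $\sum\ell_i|r_i|^2$ is at most a constant times $E_n+\sum\ell_i|\eps_i|^2$. So \eqref{regret} follows from \eqref{balance}, \eqref{lag} and (M2).
\end{proof}

Assume now (C1)--(C3). Put $d_i=x_i-x^*$ and $Q_n=\sum|d_i|^2$, and write $\nabla g$ for $\nabla g(x^*)$. Uniformly in $g\in\HH$ and $x\in\X$, with $d=x-x^*$,
\begin{equation}\label{taylor}
g(x)=g(x^*)+O(\|g\|\,|d|),\qquad g(x)=g(x^*)+\nabla g\,d+O(\|g\|\,|d|^{1+\eta}).
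\end{equation}
Let $\beta=\eta/8$. Call step $i$ \emph{near} if $|d_i|\le i^{-1/2+\beta}$, and \emph{far} otherwise. At near steps,
\begin{equation}\label{near}
|d_i|^{1+\eta}\le i^{-1/2-2\beta},\qquad |d_i|^{2+\eta}\le i^{-1-\beta}.
\end{equation}
Let $F_n$ be the sum of $|d_i|^2$ over the far steps $i\le n$. Define
\[
\HH_0=\{g\in\HH:g(x^*)=0\},\qquad \HH_1=\{g\in\HH_0:\nabla g=0\}.
\]

\begin{lemma}\label{info}
We have $\Gamma_n(\HH_0)=o(Q_n)+O(1)$, $\ \Gamma_n(\HH)\le\log n+o(Q_n)+O(1)$, and $\Gamma_n(\HH_1)=o(F_n)+O(1)$.
\end{lemma}

\begin{proof}
For a positive operator $S$ of finite rank, put $\ld(S)=\log\det(I+S/\phi)$. This function is increasing, subadditive and at most $\tr S/\phi$. By Fischer's inequality, $\ld(S)\le\ld(PSP)+\ld(P^\perp SP^\perp)$ for every orthogonal projection $P$. In the notation of the last proof,
\[
\Gamma_n(G)\le\sum\log(1+s_i)=\ld\Big(\sum k_i\otimes k_i\Big).
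\]
If $t_i\ge0$ and the $\xi_i$ lie in a fixed compact subset of $\HH$, then
\begin{equation}\label{compact}
\textstyle\ld(\sum t_i\,\xi_i\otimes\xi_i)=o(\sum t_i)+O(1).
\end{equation}
To see this, choose $P$ of finite rank with $\|P^\perp\xi\|^2\le\delta\phi$ on the compact set. The two terms in Fischer's inequality are then $O\{\log(1+\sum t_i)\}$ and at most $\delta\sum t_i$.

Now $k_{x_i}=k_{x^*}+|d_i|\xi_i$, where $\xi_i$ lies in the closed convex hull of the derivatives of $k_x$ in unit directions. This set is compact. Since $\HH_0$ is the orthogonal complement of $k_{x^*}$, \eqref{compact} gives the first claim. The second follows by Fischer's inequality, because the one remaining direction contributes at most $\log n+O(1)$. For the third, apply \eqref{compact} to the far steps. The near steps have finite total trace by \eqref{near}, because $\|P_{\HH_1}k_{x_i}\|=O(|d_i|^{1+\eta})$ by \eqref{taylor}.
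\end{proof}

\begin{lemma}\label{compare}
For every $\rho>0$ there is $h\in\mu+\HH^q$ such that $h(x^*)=0$, $\nabla h=J$, and $|f(x)-h(x)|\le\rho|x-x^*|$ on $\X$. Moreover, $f(x)-h(x)=O(|x-x^*|^{1+\eta})$.
\end{lemma}

\begin{proof}
In case (b) of (C3), take $h=f$. In case (a), let $l$ be the affine Taylor approximation of $f-\mu$ at $x^*$. Then $f-\mu-l=S(x)d$, where the matrix $S(x)=(f-\mu-l)(x)\,d^\top/|d|^2$, with $S(x^*)=0$, is continuous. Approximate $S$ uniformly within $\rho/2$ by a polynomial matrix $S_1$ vanishing at $x^*$. Then approximate the polynomial $l+S_1d$ in $C^1(\X)$ by $g\in\HH^q$.

The map $g\mapsto(g(x^*),\nabla g)$ has dense range in a finite-dimensional space, so it is onto. A small correction therefore makes the value and gradient of $g$ at $x^*$ exact. If the approximation is close enough, the mean value inequality gives $|l+S_1d-g|\le\rho|d|/2$. Take $h=\mu+g$. The last claim follows from (C1), (C3) and \eqref{taylor}.
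\end{proof}

\subsection{Proof of Theorem \ref{main}}

For $h$ as in Lemma~\ref{compare}, put $u_i=f(x_i)-h(x_i)$ and $\Delta_n=m_n-h$. Then $U_n\le\rho^2Q_n$, and $\Delta_n$ is the $\HH$-fit to $u_i+\eps_i$ with centre $g_0=\mu-h$. Its value and gradient at $x^*$,
\[
A_n=m_n(x^*),\qquad B_n=\nabla m_n-J,
\]
do not depend on $h$. We use only countably many $h$. In Steps 1--3, $\ell_i$ and $E_n$ refer to this fit.

\medskip\noindent\emph{Step 1: $Q_n=O(\log n)$.}
The continuous function $x-\Pi\{x-f(x)\}$ vanishes only at $x^*$ and equals $f$ near $x^*$. So its norm is at least $c_0|x-x^*|$ for some $c_0>0$. Since $\Pi$ is nonexpansive, \eqref{rule} gives
\begin{equation}\label{coercive}
c_0|d_i|\le|f(x_i)-m_{i-L}(x_i)|=|u_i-\Delta_{i-L}(x_i)|,\qquad i>L .
\end{equation}
From now on let $K\rho^2\le c_0^2/4$. By \eqref{regret} and Lemma~\ref{info},
\[
c_0^2Q_n\le c_0^2Q_n/4+K\log n+o(Q_n)+O(1).
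\]
Thus $Q_n=O(\log n)$. By \eqref{regret} again, $E_n$ and $\|\Delta_n\|_n^2$ are $O(\log n)$ too. The number $N_n$ of far steps up to $n$ is at most $n^{1-2\beta}Q_n$. By the Cauchy--Schwarz inequality and summation over dyadic blocks,
\begin{equation}\label{far}
N_n=O(n^{1-2\beta}\log n),\quad
\sum_{i\le n\text{ far}}|d_i|=O(n^{1/2-\beta}\log n),\quad
\sum_{\text{all far }i}i^{-1+\beta}<\infty .
\end{equation}

Let $\chi_0=k_{x^*}/C(x^*,x^*)$; the denominator is positive in both cases of (C3). Then $\chi_0(x_i)=1+O(|d_i|)$, so $\|\chi_0\|_n^2\sim n$. At near steps,
\[
\ell_i\ge\chi_0(x_i)^2/\|\chi_0\|_i^2=\{1+o(1)\}/i .
\]
By \eqref{far}, the near steps contribute at least $\log n-o(\log n)$ to $\Gamma_n(\HH)$. By Lemma~\ref{info}, it follows that $\Gamma_n(\HH)\sim\log n$ and that the far steps contribute $o(\log n)$. With $\tau=\tr\Sigma$, equation \eqref{balance} becomes
\begin{equation}\label{exact}
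E_n+\|\Delta_n\|_n^2=U_n+\tau\log n+o(\log n).
\end{equation}

\medskip\noindent\emph{Step 2: a sharper bound on the fit.}
Let $\tilde d_i=d_i$ at near steps and $\tilde d_i=0$ at far steps. Put
\[
\bar d_n=\frac1n\sum\tilde d_i,\qquad T_n=I+\sum\tilde d_i\tilde d_i^\top,\qquad n^-=\lceil n/\log n\rceil .
\]
Uniformly in $g\in\HH^q$,
\begin{gather}
n|g(x^*)|^2=O(\log n)\|g\|_n^2,\label{level}\\
\tr(\nabla g\,T_{n^-}\nabla g^\top)=O(1)\|g\|_n^2,\label{slope}\\
\frac1n\sum g(x_i)=g(x^*)+\nabla g\,\bar d_n+O(n^{-1/2-\beta}\log n)\|g\|.\label{mean}
\end{gather}
Here \eqref{level} follows from the first part of \eqref{taylor} and Step 1. For \eqref{slope}, solve the second part of \eqref{taylor} for $\nabla g\,d_i$, sum the squares over near steps $i\le n^-$, and use \eqref{near} and \eqref{level}. For \eqref{mean}, use \eqref{taylor}, \eqref{near} and \eqref{far}.

Call $n$ \emph{good} if $\det T_n\le2\det T_{n^-}$. Since $T_n\succeq T_{n^-}$, this implies $T_n\preceq2T_{n^-}$. We have $1\le\det T_n=O(\log^qn)$, so iterating $n\mapsto n^-$ reaches a good time within $O(\log\log n)$ steps. Thus there is a good time in $[n^{1-o(1)},n]$.

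Let $n$ be good and $\|g\|_n\le1$. Since $n|\nabla g\,\bar d_n|^2\le\tr(\nabla g\,T_n\nabla g^\top)$, \eqref{slope} and \eqref{mean} give $g(x^*)=O(n^{-1/2})$. Hence $g=g(x^*)\chi_0+g'$, where $g'\in\HH_0^q$ and $\|g'\|_n=O(1)$. By (M1) and (M3), $\sum\chi_0(x_i)\eps_i=O(n\lambda_n)$. By \eqref{normal}, $\sum\eps_i^\top g'(x_i)=\langle\hat g_n,g'\rangle_n$, where $\hat g_n$ is the $\HH_0$-fit to $\eps_i$ with centre zero. Also $\|\hat g_n\|_n^2=o(\log n)$, by \eqref{regret} and Lemma~\ref{info}. So, along good times,
\[
Z_n:=\sup_{\|g\|_n\le1}\sum\eps_i^\top g(x_i)=o(\sqrt{\log n}).
\]

By \eqref{normal}, $\|\Delta_n\|_n\le\sqrt\phi\,\|g_0\|+\sqrt{U_n}+Z_n$. Substitution in \eqref{exact} shows that $E_n\ge\tau\log n-o(\log n)$ along good times. As $E_n$ is nondecreasing, this holds for all $n$. Using \eqref{exact} once more, for all $n$,
\[
\|\Delta_n\|_n^2\le\rho^2Q_n+o(\log n).
\]
Apply \eqref{slope} to $\Delta_n$ and let $\rho\to0$. Neither $B_n$ nor the constant in \eqref{slope} depends on $h$, so
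\begin{equation}\label{weak}
\tr(B_nT_{n^-}B_n^\top)=o(\log n).
\end{equation}
Also $A_n=O(n^{-1/2}\log n)$ by \eqref{level}. We now fix one $h$.

\medskip\noindent\emph{Step 3: $B_n\to0$.}
Testing \eqref{normal} with $\chi_0$ in each coordinate gives
\[
\sum\{u_i+\eps_i-\Delta_n(x_i)\}\chi_0(x_i)=O(1+\|\Delta_n\|).
\]
Replacing $\chi_0(x_i)$ by one changes the sum by $O(\log n)$, by the Cauchy--Schwarz inequality and (M1). Also $\sum u_i=O(n^{1/2-\beta}\log n)$, by Lemma~\ref{compare}, \eqref{near} and \eqref{far}. With $\omega_n=n^{-1/2-\beta/2}$, equation \eqref{mean} yields
\begin{equation}\label{An}
A_n+B_n\bar d_n=\bar\eps_n+O(\omega_n).
\end{equation}
If $n$ is large and step $n+L$ is near, then $x_{n+L}$ is interior. So $0=m_n(x_{n+L})=A_n+(J+B_n)d_{n+L}+O(\omega_n)$, and
\begin{equation}\label{dynamic}
Jd_{n+L}+\bar\eps_n=-B_n(d_{n+L}-\bar d_n)+O(\omega_n).
\end{equation}

We also need the quadratic strong law
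\begin{equation}\label{QSL}
\sum\bar\eps_i\bar\eps_i^\top=\Sigma\log n+o(\log n).
\end{equation}
For a fixed vector $v$, with $\bar\eps_0=0$, we have
\[
\sum(1-1/i)\{v^\top(\eps_i-\bar\eps_{i-1})\}^2+n(v^\top\bar\eps_n)^2=\sum(v^\top\eps_i)^2 .
\]
Expand the square and use (M1)--(M3). Since $\sum\Sigma(x_i)/i=\Sigma\log n+o(\log n)$ by \eqref{far}, polarization gives \eqref{QSL}.

Suppose that $N$ is large and $\det T_{N^2}\le2^q\det T_N$. Put $T=T_{N^2}$, so that $T\preceq2^qT_N$. Let $\mathcal I$ be the set of integers in $[N^{3/2},N^2-L]$. For $n\in\mathcal I$ we have $n^-\ge N$, so \eqref{weak} gives $|B_nv|^2\le o(\log N)\,v^\top T^{-1}v$, uniformly in $n$ and $v$. By the definition of $T$ and Hardy's inequality,
\[
\sum_{i\le N^2}\tilde d_i^\top T^{-1}\tilde d_i\le q,\qquad \sum_{n\le N^2}\bar d_n^\top T^{-1}\bar d_n\le4q .
\]
The series $\sum\omega_n^2$ converges. By (M3) and \eqref{far}, so does the sum of $|\bar\eps_n|^2$ over those $n$ for which $n+L$ is far. Therefore \eqref{dynamic} gives
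\[
\sum_{n\in\mathcal I}|J\tilde d_{n+L}+\bar\eps_n|^2=o(\log N).
\]
By \eqref{QSL}, it follows that $JTJ^\top\succeq\frac13\Sigma\log N$.

Put $t(N)=\det T_N/\log^qN$. We have shown that $t(N^2)\ge c$ in this case, for a constant $c>0$. In the opposite case, $t(N^2)>t(N)$. So $t$ is bounded away from zero along $N,N^2,N^4,\ldots$ for a large $N$. By monotonicity of $T_n$, it is bounded away from zero along all large integers. Since $\tr T_n=O(\log n)$, there is a random $c'>0$ with
\begin{equation}\label{excite}
T_n\succeq c'(\log n)I .
\end{equation}
Now \eqref{weak} gives $B_n\to0$.

\medskip\noindent\emph{Step 4: only finitely many steps are far.}
The space $\HH_1^\perp$ is finite-dimensional and contains $\chi_0$. Complete $\chi_0$ to a basis with functions $\chi_j$, $j\ge1$, that vanish at $x^*$. Write the projection of $\Delta_n$ onto $(\HH_1^\perp)^q$ as $\sum_jc_{nj}\chi_j$. An element of this space is determined by its value and gradient at $x^*$. So $c_{n0}=A_n$, and $c_{nj}\to0$ for all $j$.

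Minimize \eqref{crit} over the $\HH_1$ component, holding the other component fixed. By linearity of the fit,
\begin{equation}\label{decomp}
\Delta_n=\hat g_n+\sum_jc_{nj}\big(\chi_j-g_{nj}^{\rm near}-g_{nj}^{\rm far}\big).
\end{equation}
Here $\hat g_n$ is the $\HH_1$-fit to $u_i+\eps_i$ with centre $P_{\HH_1}g_0$. The functions $g_{nj}^{\rm near}$ and $g_{nj}^{\rm far}$ are the $\HH_1$-fits, with centre zero, to $\chi_j(x_i)1\{i\text{ near}\}$ and $\chi_j(x_i)1\{i\text{ far}\}$. We bound the three terms in the sum, taken with $n=i-L$ and evaluated at a far dose $x_i$.

First, $c_{i-L,j}\chi_j(x_i)=o(|d_i|)$. For $j\ge1$ this holds because $\chi_j(x_i)=O(|d_i|)$. For $j=0$ it holds because $A_{i-L}=O(i^{-1/2}\log i)$ and the step is far.

Second,
\[
\|g_{nj}^{\rm near}\|\le\phi^{-1}\sum_{i\le n\text{ near}}|\chi_j(x_i)|\,\|P_{\HH_1}k_{x_i}\| .
\]
By \eqref{near}, this is $O(1)$ for $j\ge1$ and $O(n^{1/2-2\beta})$ for $j=0$. In both cases $\|c_{nj}g_{nj}^{\rm near}\|\to0$. As these functions vanish at $x^*$, their values at $x_i$ are $o(|d_i|)$.

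Third, by \eqref{bounded}, $\sum g_{i-L,j}^{\rm far}(x_i)^2$ is $O(F_n)$ for $j\ge1$ and $O(N_n)$ for $j=0$. Insert the weights $|c_{i-L,j}|^2$. For $j\ge1$ the sum becomes $o(F_n)+O(1)$. For $j=0$ the $k$th dyadic block contributes $O(k^32^{-2\beta k})$ by \eqref{far}, so the sum is $O(1)$.

Together, these bounds give
\[
\sum_{i\le n\text{ far}}|\Delta_{i-L}(x_i)-\hat g_{i-L}(x_i)|^2=o(F_n)+O(1).
\]
By Lemma~\ref{compare} and \eqref{near}, $U_n\le\rho^2F_n+O(1)$. Apply \eqref{coercive}, then \eqref{regret} for $\HH_1$, and then Lemma~\ref{info}:
\[
c_0^2F_n\le2\sum|u_i-\hat g_{i-L}(x_i)|^2+o(F_n)+O(1)\le2K\rho^2F_n+o(F_n)+O(1).
\]
Since $2K\rho^2\le c_0^2/2$, the sequence $F_n$ is bounded. In particular, $d_n\to0$.

Now $\|\hat g_n\|=O(1)$ by \eqref{regret}, and $\|c_{nj}g_{nj}^{\rm far}\|\to0$ by \eqref{bounded} and \eqref{far}. So \eqref{decomp} gives $\|\Delta_n\|=O(1)$. For all large $n$ the dose $x_{n+L}$ is interior, and
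\[
0=A_n+(J+B_n)d_{n+L}+O(|d_{n+L}|^{1+\eta}).
\]
Hence $d_{n+L}=O(|A_n|)=O(n^{-1/2}\log n)$, and the step is near.

\medskip\noindent\emph{Step 5: conclusion.}
Equation \eqref{dynamic} now holds for all large $n$. Since $B_n\to0$,
\begin{equation}\label{rep}
d_{n+L}=-J^{-1}\bar\eps_n+o(|\bar\eps_n|+|\bar d_n|)+O(\omega_n).
\end{equation}
Put $W_n=\sum_{i<n+L}|\tilde d_i|\ge n|\bar d_n|$. For large $n$, \eqref{rep} gives $W_{n+1}\le\{1+1/(4n)\}W_n+O(|\bar\eps_n|+\omega_n)$. Iterating, we obtain $\bar d_n=O(Y_n)$, where
\[
Y_n=n^{-3/4}\Big\{1+\sum i^{-1/4}(|\bar\eps_i|+\omega_i)\Big\}.
\]
By (M3), $Y_n=O(\lambda_n)$, which with \eqref{rep} and Step 3 proves (i). Also $\E Y_n=O(n^{-1/2})$, which gives the expansion in (ii). The normal limit follows from the martingale central limit theorem, since $\Sigma(x_n)\to\Sigma$ and (C2)(a) implies Lyapunov's condition.

Finally, $\sum|\bar d_i|^2\le4Q_n=O(\log n)$ by Hardy's inequality. So \eqref{QSL} and \eqref{rep} give $\sum|Jd_i|^2\sim\tau\log n$. As $f(x_i)=Jd_i+o(|d_i|)$, this proves (iii). \qed

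\subsection{Proofs of Theorems \ref{interval}--\ref{covariate}}

\begin{proof}[Proof of Theorem \ref{interval}]
We use two standard formulae: $v_n(x)=\phi\sup\{g(x)^2:\|g\|_n\le1\}$, and $\phi M_n$ is the minimum of \eqref{crit} for the fit $\Delta_n$. By \eqref{identity}, Step 1, (M1) and (M2),
\[
\phi M_n=\sum(u_i+\eps_i)^2+O(\log n)=n\sigma^2+o(n).
\]
Let $x$ be $x^*$ or $x_{n+L}$. By \eqref{taylor} and \eqref{mean},
\[
g(x)=\frac1n\sum g(x_i)+\nabla g\,(x-x^*-\bar d_n)+o(n^{-1/2})\|g\| .
\]
Suppose that $\|g\|_n\le1$. The first term is at most $n^{-1/2}$ in size. The second is $O(\lambda_n/\sqrt{\log n})=o(n^{-1/2})$, by \eqref{slope}, \eqref{excite} and Step 5. The choice $g=\chi_0/\|\chi_0\|_n$ gives a matching lower bound for the supremum. So $nv_n(x)\to\phi$.

By \eqref{An} and Step 5, $f(x)-m_n(x)=-\bar\eps_n+o_P(n^{-1/2})$ for both choices of $x$. Both limits now follow from Slutsky's lemma.
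\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
The function $\Psi(t)=\E\psi(t+\eps_1)$ is odd and has two bounded derivatives. The error density $\pi$ is symmetric and strictly decreasing on $(0,\infty)$. So, for $t>0$,
\[
\Psi(t)=\int_0^\infty\psi(s)\{\pi(s-t)-\pi(s+t)\}\,ds>0 .
\]
For each normal component with variance $s^2$, integration by parts gives $\E\psi'(\eps)=s^{-2}\E\{\eps\psi(\eps)\}>0$. Hence $\Psi'(0)>0$. For $q=1$, the solutions of the equation in (C1) depend only on the sign of the curve. Therefore $\Psi\circ f$ satisfies (C1), with the same $x^*$ and with slope $\Psi'(0)J$.

The errors $\psi(y_n)-\Psi(f(x_n))$ are bounded and satisfy (C2), with variance $\E\psi(\eps_1)^2$ at $x^*$. Apply Theorem~\ref{main}, and use $\Psi(f(x_n))=\{\Psi'(0)+o(1)\}f(x_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{covariate}]
Lemma~\ref{ridge} holds unchanged for the inputs $(w_i,x_i)$. Put $d_i=x_i-x^*(w_i)$ and $Q_n=\sum|d_i|^2$. As in Lemma~\ref{info}, $k_{(w_i,x_i)}=k_i^*+|d_i|\xi_i$, where $k_i^*=k_{(w_i,x^*(w_i))}$ and the $\xi_i$ lie in a compact set. Thus
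\[
k_{(w_i,x_i)}\otimes k_{(w_i,x_i)}\preceq2k_i^*\otimes k_i^*+2|d_i|^2\xi_i\otimes\xi_i .
\]
By subadditivity and \eqref{compact}, $\Gamma_n(\HH)\le2\log|I+\phi^{-1}C_n^*|+o(Q_n)+O(1)$. Take $h=f$, so that $u_i=0$. The argument for \eqref{coercive}, together with \eqref{regret}, shows that both $c^2Q_n$ and $c^2\sum|f(w_i,x_i)|^2$ are at most $K\Gamma_n(\HH)+O(1)$. The first bound absorbs the term $o(Q_n)$, and the second gives the result.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{trap}]
By reflecting the doses and responses, we may assume that $x_1<(a+b)/2$. We have $m_1=\mu+\zeta C(\cdot,x_1)$, where $\zeta\to\infty$ as $y_1\to\infty$. Let $m^\circ$ be the GP predictor given $y_1$ and an error-free observation of the value zero at $b$. Conditioning first on the latter gives $m^\circ=\mu^\circ+\zeta^\circ C^\circ$. Here $\mu^\circ$ is a fixed Lipschitz function, $\zeta^\circ\to\infty$ as $y_1\to\infty$, and
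\[
C^\circ(x)=v_0^{-1}C(x,b)\,C(b,x_1)\{e^{w(b-x)(b-x_1)}-1\}.
\]
Both $C^\circ(x)$ and $C(x,x_1)-C(b,x_1)$ are at least a positive multiple of $b-x$ on $[a,b]$. So, for large $y_1$, both $m_1$ and $m^\circ$ have their unique minimum at $b$, and $m_1(b)>2f(b)$. In particular, $x_2=b$.

Suppose also that all running means of $\eps_2,\eps_3,\ldots$ are smaller than $f(b)$ in absolute value. This event is independent of $y_1$. It has positive probability, by the strong law and because any finite number of errors can be arbitrarily small. If $x_2=\cdots=x_n=b$, then $m_n(b)$ is a convex combination of $m_1(b)$ and the mean of $y_2,\ldots,y_n$. So $t=m_n(b)/m_1(b)$ lies in $(0,1]$. By linearity of Gaussian conditioning, $m_n=tm_1+(1-t)m^\circ$. This function is positive and has its unique minimum at $b$. Hence $x_{n+1}=b$, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
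Rotate the responses so that $\Sigma=\mathrm{diag}(\sigma_j^2)$. The vectors $z_i=Jx_i-y_i$ are independent $\mathrm{N}(Jx^*,\Sigma)$, and the rule is a possibly randomized function of their past. Fix $j$ and all other coordinates of $Jx^*$. Let $P_t$ be the law when the $j$th coordinate is $t$. Let $\tilde P$ be the law under which $z_{ij}$ has conditional mean $(Jx_i)_j$ instead; it does not depend on $t$.

Let $\Lambda_n(t)$ be the likelihood ratio of $P_t$ to $\tilde P$ after $n$ steps. By (M1), under $P_t$,
\[
2\sigma_j^2\log\Lambda_n(t)=\{1+o(1)\}\sum f_j(x_i)^2+O(1).
\]
For $\delta>0$, a change of measure and Fubini's theorem give
\[
\int P_t\big\{|\bar z_{nj}-t|\le n^{-1/2}\log n,\ \Lambda_n(t)\le n^{1/2-\delta}\big\}\,dt\le2n^{-\delta}\log n .
\]
This is summable along $n=2^k$. By the Borel--Cantelli lemma and (M3), for almost every $t$ we have $\Lambda_n(t)>n^{1/2-\delta}$ eventually along this sequence, almost surely. Since the cost is nondecreasing and $\delta$ is arbitrary, $\liminf\sum f_j(x_i)^2/\log n\ge\sigma_j^2$. Summing over $j$ proves the claim.
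\end{proof}

\end{document}
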